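# Coins Can Replace Tickets: Retrospective Wait-Freedom from CAS under Oblivious Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrospective wait-freedom bounds the cost of a call by the number $\beta$ of calls already active when it arrives. The two recent constructions with this guarantee take a fetch-and-increment ticket, defend it with an atomic minimum, and have bounds linear in $\beta$.

We show that coin flips can replace both instructions. We use reads, writes and value-returning CAS on unbounded registers. The scheduler is oblivious, and clients observe only invocations and responses. In this model every deterministic sequential object can be implemented in $O(\log(\beta+2))$ expected steps per call, conditioned on any past. This is optimal for universal constructions. For thunks of known maximum length $T$, we give a lock in which the call starting at any fixed time takes $O((\mathbb E\beta+1)(T+1))$ expected steps. Conditioned on any past, it takes $O((\beta+1)^5(T+1))$. No bound depends on the number of processes.

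Against an adaptive scheduler, no such universal construction exists, even for $\beta\le1$. With tickets but no atomic minimum, the logarithmic and linear bounds hold deterministically under every schedule, and the lock needs only small registers.

## 1 Introduction

A call that wants to pay only for its predecessors has one step in which to distinguish itself from its successors. After that step, the scheduler can suspend it and admit any number of other calls.

Che [1] introduced *retrospective wait-freedom* for bounds that survive this treatment. His SeniorLock serves a call with $\beta$ seniors in $O((\beta+1)(T+1))$ steps. Hadzilacos, Thiessen and Toueg [2] obtain $O(\beta+1)$ steps for objects whose state is stored in one register. Both algorithms begin with fetch-and-increment (FAI) and then use a minimum update. Che shows that replacing the latter by a CAS retry loop causes starvation, and leaves open whether such a time bound can be derived from CAS.

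CAS looks unsuited to the task, since a failed CAS leaves no trace. However, a failed CAS still returns a value. Moreover, a CAS with a *guessed* expected value succeeds with a probability that the algorithm controls. One step can therefore both read a counter and sample the caller into it. We turn this observation into a long-lived estimate of seniority, which we call a *gauge*.

**Contributions.** The first two results use unbounded registers, an oblivious scheduler, and clients that see only invocations and responses.

1. GaugeObj is a universal construction from reads, writes and CAS. After any past, a call takes $O(\log(\beta+2))$ expected steps (Theorem 2). To our knowledge this is the first retrospective bound from these instructions, and it is exponentially smaller than that of [2].

2. GaugeLock is a helpable thunk lock from the same instructions, for known $T$. For a fixed starting time it matches SeniorLock's bound in expectation. After any past, its expected cost is polynomial in $\beta$ (Theorem 3).

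3. The logarithmic bound is optimal. The scheduler restriction is also needed: an adaptive scheduler forces $\Omega(\log n)$ expected steps at seniority at most one, using $3n$ processes (Theorem 4).

4. With FAI and CAS, the logarithmic and linear bounds hold deterministically under every schedule. The registers of this lock hold only a constant number of counters and pointers each (Theorem 5). Thus the minimum update is unnecessary for Che's time bound.

## 2 Model and lock semantics

**Shared memory.** Countably many processes share registers supporting read, write and $\mathsf{CAS}(a,b)$. A CAS returns the previous value, whether or not it succeeds. Register values are unbounded unless we say otherwise. Local computation and allocation of initialized registers are free. Each register access is one step, and so is each deliberate idle step.

**Schedules and clients.** An *oblivious schedule* is a sequence, fixed in advance, naming one process at each time $1,2,\ldots$. If that process has an active call, it takes one step. Otherwise the *client* may start a call, whose first step occurs at that time. A call responds with its last step.

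The client's choices may depend on all earlier invocations and responses, including their times and values. It sees neither the implementation's memory nor its coins. We take the client to be deterministic, by conditioning on its own coins.

We may assume that every process is scheduled infinitely often. Changing the schedule after time $t$ does not change the steps taken by time $t$, so our bounds extend to all schedules by monotone convergence.

**Seniority.** Let $\beta_\tau$ be the number of calls active just before time $\tau$. These calls are the *seniors* of a call starting at $\tau$. This is Che's definition, with the first step as the designated step and its time as the key.

Let $\mathrm{cost}_\tau$ be the number of steps of the call starting at $\tau$, or zero if there is none. A *past* is an execution through time $\tau-1$, including all its coin flips, that has positive probability.

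**Thunks.** We use the interface of [1], which builds on [4]. A call has a fresh descriptor $D$ holding a concurrently idempotent thunk. Any number of interleaved runs of this thunk have the effect of one run, ending when the first of them finishes. Thunks do not access the lock's registers.

The procedure $D.\mathsf{run}()$ takes at most $T$ steps and returns with the monotone flag $D.\mathit{done}$ set. The flag is set only after some run finishes. A *helpable thunk lock* executes each thunk within its call, and the logical executions of different thunks do not overlap.

## 3 From tickets to a blind guess

**Reading first is too late.** Suppose calls read a load counter and then update it. Arbitrarily many can read zero and stall. Our first step is instead $X.\mathsf{CAS}(G-1,G)$, where $G=g$ with probability $1/(2g^4)$. When $X=h-1$, about $2h^4$ arrivals suffice to raise it. Hence about $h^5$ calls can stall having seen a value below $h$.

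**A sampled call must be able to leave.** A call that raised $X$ owes a decrement, but a decrement loop can starve. If $X$ is large, the call can leave its debt for the calls responsible for that value. This creates a race, because the call must publish the debt to leave it behind and withdraw the debt to pay it. A coin decides whether the withdrawal precedes or follows the next access to $X$. One of the two orders makes progress.

**Stalled calls can be a biased sample.** Even an oblivious scheduler can favor the slower outcomes of a coin, by stopping all calls after a fixed number of steps. We remove this bias with delays whose distributions we control.

**A place in line.** A call that sees $h-1$ joins the lock's waiting list at position about $h^5$. Sampled calls keep $X$ raised for a prescribed number of service opportunities. This limits the rate at which others can cut in.

## 4 The GaugeObj and GaugeLock algorithms

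### 4.1 The gauge

The gauge consists of an integer $X$, initially $0$, and cells $\mathit{Row}[g][i]$ for $g,i\ge1$, initially $\bot$. A nonempty cell points to a bit.

**Algorithm 1: The gauge.**

```
Enter():
  draw G with Pr[G = g] = 1/(2g^4) for g ≥ 1, and G = 0 otherwise
  h ← X.CAS(G−1, G) + 1
  return (h, G = h)

Claim(b):  return (b.CAS(0,1) = 0)

Leave(h):
  Sweep(h)
  Dispose(h)                                  // the caller's own token
  for g ← h−1 down to 1:  Sweep(g)

Sweep(g):
  for i ← 1 to 2g:
    b ← Row[g][i].Read()
    if b ≠ ⊥:
      mine ← Claim(b)
      Row[g][i].CAS(b, ⊥)
      if mine:  Dispose(g)

Dispose(g):
  loop:                                       // one round
    b ← a fresh bit, initially 0;  i ← 1
    while Row[g][i].CAS(⊥, b) ≠ ⊥:  i ← i+1   // park
    if a fair coin shows heads:
      if not Claim(b):  return
      draw u uniformly from {1,…,3g}
      retired ← (X.CAS(u, u−1) = u)
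      Row[g][i].CAS(b, ⊥)
      if retired:  return
    else:
      idle for one step
      if X.Read() ≥ 3g:  return               // abandon
      if not Claim(b):  return
      Row[g][i].CAS(b, ⊥)
```

The value $h$ is the call's *level*. It is determined before $G$ is drawn. If $G=h$, the call is a *winner* and creates a *token* of level $h$.

Parking creates an *entry* for a token in the row of its level. A successful claim on the entry's bit transfers the token to the claimant. A successful decrement *retires* the token. Until then it is *outstanding*.

### 4.2 Announcements

For each $e\ge0$, *tree $e$* is a complete binary tree with $2^{11(e+1)}$ leaves, initially $\bot$. *Spine node $e$* has two children: the top of tree $e$ and spine node $e+1$. The register $\mathit{Root}$ has spine node $0$ as its only child.

Each internal node below $\mathit{Root}$ stores a version number and a set of announcements, initially empty. A *refresh* reads the node, reads its children, and tries to CAS in the union of their contents with the next version number. $\mathsf{Propagate}(v)$ refreshes each ancestor of leaf $v$ twice, from the bottom up to $\mathit{Root}$. This is the combining method of [5, 6].

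$\mathit{Root}$ is also versioned. Its refresh reads $\mathit{Root}$, reads the set $\mathcal E$ in spine node $0$, and tries to install the following value.

**GaugeObj.** $\mathit{Root}$ stores the object's state and all responses so far. The refresh applies every call in $\mathcal E$ that has no response, and records the new responses.

**GaugeLock.** $\mathit{Root}$ stores a waiting list, an owner, a clock, and the set of calls already *selected*. Put
$$B(e)=48\cdot32^e .$$
The refresh additionally reads the owner's done flag. It then computes two changes.

1. It processes each $(x,e)\in\mathcal E$ in turn. Suppose $x$ is neither selected nor among the first $B(e)$ calls of the list. Then $x$ is moved or inserted at position $B(e)$, or appended if the list is too short.
2. If there is no owner, or the owner was read done, the clock *ticks*, increasing by one. The head of the list is removed, marked selected, and made owner. If the list is empty, there is no new owner.

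Every refresh is padded to four steps. The procedure $\mathsf{Help}$ reads $\mathit{Root}$, runs the owner's thunk if there is an owner, and refreshes $\mathit{Root}$ twice. It is padded to exactly $T+9$ steps.

### 4.3 Calls

Put $A(e)=500(e+1)$. Let $R_h$ be the number of independent trials, each succeeding with probability $1/(6h)$, needed for $h^2+h+1$ successes.

After its first step, a call alternates strictly between two threads. A finished thread idles, and the call responds when both have finished.

**Algorithm 2: A call $D$.**

```
first step:
  (h, won) ← Enter();  ℓ ← ⌈log₂ h⌉
  draw J ≥ 0 independently, with Pr[J ≥ k] = 2^(−k)

gauge thread:
  idle for A(ℓ+J) steps                       // hold
  [lock only]  call Help() 48·h^5 times       // hold
  if won:  Leave(h)
  [lock only]  if not won:  draw R_h and idle for 9h·R_h steps

work thread:
  idle for ℓ steps
  for e ← ℓ, ℓ+1, …:
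    v ← a uniformly random leaf of tree e
    if v.CAS(⊥, (D,e)) = ⊥:  break
  Propagate(v)                                // announce
  v.Write(⊥);  Propagate(v)                   // withdraw
  [object]  read D's response from Root
  [lock]    while not D.done:  Help()
            read D's result
```

The final value of $e$ is the call's *class*. The attempt on tree $e$ is always work step $e+1$, whatever $\ell$ is. A leaf of tree $e$ has at most $13(e+1)$ ancestors. Hence a call of class $e$ finishes withdrawing within its first $A(e)$ steps.

## 5 Safety and gauge invariants

**Lemma 1 (Propagation).** When a call finishes announcing, the latest successful refresh of $\mathit{Root}$ used its announcement. When it finishes withdrawing, neither the latest successful refresh nor any later one uses its announcement.

*Proof.* Fix the leaf. Through a chain of reads, the value of each ancestor reflects the leaf's content at some moment. Because of the versions, a successful refresh reads its node after the preceding successful refresh of that node. By induction up the path, the reflected moment never moves backward.

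Every double refresh contains an entire successful refresh. Indeed, if both attempts fail, a successful CAS occurs during each. The later of these belongs to a refresh that began after the earlier one.

A second induction now shows that, after $\mathsf{Propagate}$, $\mathit{Root}$ reflects a moment following the caller's last change to the leaf. Both claims follow. ∎

**Theorem 1 (Safety).** In every execution, GaugeObj is linearizable and GaugeLock is a helpable thunk lock.

*Proof.* GaugeObj applies each call at most once, at a successful CAS on $\mathit{Root}$. By Lemma 1, this happens between the call's start and the end of its announcement. Linearize calls in the order of application.

In GaugeLock, a thunk runs only after its call becomes owner. A call becomes owner at most once and is replaced only after it is done. Later steps of its runs have no effect, by idempotence. Finally, a call responds only after it is done. ∎

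**Lemma 2 (Ticks).** The clock increases during every $\mathsf{Help}$.

*Proof.* Otherwise the owner is unchanged throughout. It is absent or done when the double refresh begins, so the successful refresh inside that double refresh ticks. ∎

**Lemma 3 (Tokens).** $X$ equals the number of outstanding tokens. At most $g$ of them have level at most $g$.

*Proof.* Each bit is claimed successfully at most once, so each token is retired at most once. This gives the first claim. Among any $k$ outstanding tokens, the last to be created found $X\ge k-1$, so its level is at least $k$. ∎

**Lemma 4 (Row capacity).** Parking in row $g$ succeeds within the first $2g$ cells.

*Proof sketch.* The initial sweep in $\mathsf{Leave}$ keeps the number of entries of retired tokens at most $g$. A first-fit argument then applies. Appendix A gives the full proof.

**Lemma 5 (Cover).** Whenever $X\ge3g$, at least $g$ winners of level greater than $g$ have unfinished gauge threads. In particular, $X\le3\beta_\tau+2$ just before time $\tau$, in every execution.

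*Proof sketch.* A token is abandoned only when many winners have yet to sweep its row. None of them can finish while it remains unclaimed. See Appendix A.

## 6 Progress

### 6.1 Leaving the gauge

**Lemma 6 (Departure).** Conditioned on the execution up to its start, the length of $\mathsf{Leave}(h)$ is stochastically dominated by $9hR_h$. Its expectation is $O(h^4)$.

*Proof.* Consider a round of $\mathsf{Dispose}(g)$. Condition on the execution through its parking step. Fix all future random choices except this round's coin and its choice of $u$.

Both branches would access $X$ at the second gauge step after parking. The schedule fixes the time $t$ of that step. Examine the execution in which the coin shows tails.

Suppose first that another process attempts to claim $b$ before $t$. The first such attempt succeeds. The round then ends $\mathsf{Dispose}$, either at its read of $X$ or at its failed claim.

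Suppose instead that no other process does so. Claims are the only accesses to $b$. By induction on time, the heads and tails executions therefore agree before $t$, except for $b$ and the private state of this thread. The induction covers the client, which sees the same invocations and responses in both.

Both executions thus find the same value $x$ in $X$ at time $t$, and $x\ge1$ because the token is outstanding. If $x\ge3g$, tails ends $\mathsf{Dispose}$. Otherwise, heads with $u=x$ ends it.

Each round consequently ends its $\mathsf{Dispose}$ with conditional probability at least $1/(6g)\ge1/(6h)$. The sweeps inspect $h^2+h$ cells, so $\mathsf{Dispose}$ is called at most $h^2+h+1$ times. The total number of rounds is therefore dominated by $R_h$.

A round takes at most $2h+4$ steps by Lemma 4. Each inspected cell costs at most three further steps. Since $R_h\ge h^2+h+1$, the total is dominated by $(2h+7)R_h\le9hR_h$. ∎

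### 6.2 Bounding later arrivals

Fix a time $\tau$ and a past after which a call $D$ starts at $\tau$. The past determines $\beta=\beta_\tau$, the level $h$ of $D$, and $\ell=\lceil\log_2h\rceil$. Probabilities in Lemmas 7 and 8 are conditioned on this past.

A call is *$z$-young at time $t$* if all three of the following hold:

- it starts in $[\tau,t]$;
- its level is at most $2^z$;
- its process is scheduled at most $A(z)$ times from its start through $t$.

A call that starts in $[\tau,t]$, has class at most $z$, and has not finished withdrawing by $t$ is $z$-young at $t$.

Let $Y(t,z)$ count the $z$-young calls at $t$. For the lock, let $c(t)$ be the clock after time $t$. Let $Y'(t,z)$ count the calls of level at most $2^z$ that start after $t$ while the clock is at most $c(t)+B(z)$.

**Lemma 7 (Crowds).** For fixed $t\ge\tau$ and $z\ge0$, we have $\mathbb E\,Y(t,z)\le2\cdot32^z$. For GaugeLock,
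$$\Pr\bigl[Y(t,z)+Y'(t,z)\ge40\cdot32^z\bigr]\le\exp(-2^z).$$

*Proof sketch.* Weight each winner that holds long enough by the inverse of the probability that it does so. The total weight is bounded deterministically, and a supermartingale transfers this bound to the number of calls. See Appendix B.

Let $z_0$ be the least integer with $z_0\ge\ell$ and $32^{z_0}\ge\beta$. Then $32^{z_0}\le32(h^5+\beta)$.

**Lemma 8 (Class).** For $e\ge z_0$, the class of $D$ exceeds $e$ with probability at most $64^{-e}$.

*Proof.* The time $t$ at which $D$ would try tree $e$ depends only on $\tau$, $e$ and the schedule. Each leaf then occupied belongs to a senior or to a call that is $e$-young at $t-1$. The leaf that $D$ tries is a fresh uniform choice. By Lemma 7, the probability that it tries and fails is at most
$$\frac{\beta+2\cdot32^e}{2^{11(e+1)}}\le64^{-e}. \qquad ∎$$

### 6.3 A logarithmic universal construction

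**Theorem 2 (Retrospective universality from CAS).** In the model of Section 2 (unbounded registers, oblivious schedule, client seeing only invocations and responses), GaugeObj implements any deterministic sequential object from reads, writes and CAS. For every time $\tau$ and every past $F$,
$$\mathbb E[\mathrm{cost}_\tau\mid F]=O(\log(\beta_\tau+2)).$$
The implied constant is absolute.

*Proof.* Lemma 5 gives $h\le3\beta+3$, so $z_0=O(\log(\beta+2))$. A work thread of class $e$ takes $O(e+1)$ steps, which is $O(z_0+1)$ in expectation by Lemma 8. The hold takes $O(\ell+1)$ expected steps.

The call executes $\mathsf{Leave}$ with probability $1/(2h^4)$. By Lemma 6, this contributes $O(1)$ expected steps. ∎

### 6.4 The lock

Let $t_e$ be the time at which $D$ finishes announcing if its class is $e$. This time depends only on $\tau$, $e$ and the schedule.

Call an integer $z>z_0$ *good* if $D$ has some class $e<z$ and
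$$Y(t_e,z)+Y'(t_e,z)<40\cdot32^z .$$

**Lemma 9 (Position).** If $z$ is good, the work thread of $D$ takes $O(32^z(T+1))$ steps.

*Proof.* Write $t=t_e$, and let $\rho$ be the latest successful refresh of $\mathit{Root}$ by time $t$. By Lemma 1, $\rho$ processes $D$. We show that $D$ is selected by the time the clock reaches $c(t)+B(z)$. This is immediate if $D$ was selected before $\rho$.

Otherwise, let $U$ consist of three groups:

- the calls ahead of $D$ just after $\rho$ processes it;
- the seniors of $D$;
- the calls counted by $Y(t,z)+Y'(t,z)$.

Then
$$|U|<B(e)+\beta+40\cdot32^z<B(z).$$

We claim that every call ahead of $D$ belongs to $U$, until $D$ is selected or the clock reaches $c(t)+B(z)$. Argue by induction over the changes to the list. While the claim holds, the position of $D$ is at most $B(z)$. A call $x$ that newly gets ahead of $D$ therefore has class at most $z$.

The announcement of $x$ is used by $\rho$ or a later refresh. By Lemma 1, $x$ had not finished withdrawing by $t$. If $x$ started before $\tau$, it is a senior. If it started in $[\tau,t]$, it is $z$-young at $t$. If it started after $t$, it is counted by $Y'(t,z)$. This proves the claim.

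Until $D$ is selected, each of the next $B(z)$ ticks selects a different member of $U$. Since $|U|<B(z)$, one of these ticks selects $D$ at the latest. It is done before the following tick. By Lemma 2, its work thread calls $\mathsf{Help}$ at most $B(z)+1$ times. ∎

The next lemma averages over the past.

**Lemma 10 (Calibration).** In GaugeLock, let $X_\tau$ be the value of $X$ just before a fixed time $\tau$. Then $\mathbb E[(X_\tau+1)^5]=O(\mathbb E\beta_\tau+1)$.

*Proof.* Consider a call $x$ starting at a time $s<\tau$, and condition on the execution before $s$. This determines its level $k$. The schedule determines the number $a$ of gauge steps available to it before $\tau$.

The length $H$ of its hold depends only on $k$ and its value of $J$, so it is independent of whether $x$ wins. Put $\pi=\Pr[H+9kR_k>a]$, with $R_k$ independent of $H$.

The probability that $x$ loses and its gauge thread is unfinished at $\tau$ is at least $\pi/2$. By Lemma 6, the probability that $x$ wins and its gauge thread is unfinished at $\tau$ is at most $\pi/(2k^4)$. Summing over $s$ gives
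$$\mathbb E\sum_{\text{unfinished winners }x}\mathrm{level}(x)^4\;\le\;\mathbb E[\text{number of unfinished losers}]\;\le\;\mathbb E\beta_\tau .$$

Let $g=\lfloor X_\tau/3\rfloor$. By Lemma 5, the sum on the left is at least $g^5$. Finally, $X_\tau+1\le3(g+1)$. ∎

**Theorem 3 (A retrospective lock from CAS).** In the model of Theorem 2, with $T$ known, GaugeLock satisfies
$$\mathbb E[\mathrm{cost}_\tau]=O\bigl((\mathbb E\beta_\tau+1)(T+1)\bigr)$$
for every fixed time $\tau$. For every past $F$, it also satisfies
$$\mathbb E[\mathrm{cost}_\tau\mid F]=O\bigl((\beta_\tau+1)^5(T+1)\bigr).$$

*Proof.* Condition on $F$. Apply Lemma 8, and apply Lemma 7 at each of the fixed times $t_0,\ldots,t_{z-1}$. An integer $z>z_0$ fails to be good with probability at most
$$\varepsilon_z=64^{-(z-1)}+z\exp(-2^z).$$

Now apply Lemma 9 to the least good $z$, which exists almost surely. The expected length of the work thread is
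$$O(T+1)\Bigl(32^{z_0+1}+\sum_{z>z_0}32^{z+1}\varepsilon_z\Bigr)=O\bigl((h^5+\beta)(T+1)\bigr).$$
By Lemma 6, the gauge thread takes $O(h^5(T+1))$ expected steps. Hence
$$\mathbb E[\mathrm{cost}_\tau\mid F]=O\bigl(((X_\tau+1)^5+\beta_\tau)(T+1)\bigr).$$
Lemma 10 gives the first claim, and Lemma 5 gives the second. ∎

## 7 Ablations: schedulers and tickets

### 7.1 Two lower bounds

A *log* supports $\mathsf{Append}(v)$ for $v\in\mathbb N$. This operation returns the sequence of values appended earlier.

**Theorem 4 (Lower bounds).** Consider any randomized linearizable log built from reads, writes and CAS on unbounded registers. Let $n\ge8$ be a power of two.

(a) Under some oblivious schedule, a call with fewer than $n$ seniors takes $\Omega(\log n)$ expected steps. This remains true if FAI counters are available.

(b) Suppose the scheduler sees each step, including a call's first, before scheduling it. With $3n$ processes, it can force $\Omega(\log n)$ expected steps on a designated call that always has at most one senior.

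*Proof sketch.* In lockstep, the number of inputs affecting a process at most doubles in each round. For (b), reorder the first round so that a slow call arrives first or second. See Appendix C.

Part (b) covers all deterministic algorithms. Thus Theorem 2 needs both randomization and a restriction on the scheduler.

### 7.2 Tickets without minimum update

**Theorem 5 (Deterministic bounds).** Reads, writes, CAS and one FAI counter suffice for the following deterministic algorithms, under every schedule.

(a) A universal construction taking $O(\log(\beta+2))$ steps, with unbounded registers.

(b) A helpable thunk lock taking $O((\beta+1)(T+1))$ steps, in which each register holds a constant number of nonwrapping counters and pointers.

*Proof sketch.* The rank of a ticket among unserved tickets replaces the gauge. In (a), this rank determines a private leaf. In (b), calls of similar rank share a queue, and every service from that queue advances a search for calls that failed to enter it. See Appendix D.

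## 8 Implementation model and limitations

**Representation.** Theorems 2, 3 and 5(a) keep sets and lists in single registers and do not charge for local computation. None of our algorithms reclaims memory, so we do not match the space bounds of [1, 2]. Constants are not optimized.

**Adversaries.** Lemma 6 requires that the client cannot inspect the implementation's memory. The linear bound of Theorem 3 concerns a fixed starting time and averages over the past. For a call whose starting time is chosen in response to earlier events, we prove only the conditional bounds.

**Interface.** Our locks protect one resource. We do not treat nesting, aborts or first-come-first-served order.

## 9 Comparison and related work

The closest results are SeniorLock [1] and Theorem 5 of Hadzilacos, Thiessen and Toueg [2].

| Construction | Beyond read, write, CAS | Scheduler | Steps |
|---|---|---|---|
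| Universal [2] | FAI, generalized CAS | any | $O(\beta+1)$ |
| Universal, Theorem 2 | none | oblivious | $O(\log(\beta+2))$ expected |
| Universal, Theorem 5(a) | FAI | any | $O(\log(\beta+2))$ |
| Lock [1] | FAI, minimum | any | $O((\beta+1)(T+1))$ |
| Lock, Theorem 3 | none | oblivious | $O((\mathbb E\beta+1)(T+1))$ expected |
| Lock, Theorem 5(b) | FAI | any | $O((\beta+1)(T+1))$ |

Ben-David and Blelloch [3] give randomized wait-free locks against an oblivious scheduler. They support multiple locks and allow clients to see the entire execution. Their contention parameter includes later arrivals. We take from them the use of delays to remove scheduling bias.

The adaptive universal constructions of [5, 14] also have bounds that count later arrivals or the process population. Constant-step universality is possible with wide fetch-and-add [15], an instruction that Theorem 4 does not cover.

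Value-dependent sampling is due to Morris [7]. Dice, Lev and Moir [8] use it in concurrent counters that read before they update. The gauge must read and sample in one step, and must support departures. Randomly choosing between reading and modifying a register also drives the sifting algorithm of [9].

Our trees follow [5, 6], with an unbalanced shape as in [16]. The first-fit argument is familiar from long-lived renaming [10]. Appendix D uses Barnes's cooperative technique [11]. Jayanti [12] proves logarithmic lower bounds against an adaptive scheduler. Theorem 4(a) adapts the communication-pattern method for parallel machines [13].

## 10 Conclusion

Under oblivious scheduling and with unbounded registers, one guessed CAS records enough about a call's arrival to protect it from everything that follows. This gives an optimal logarithmic universal construction, and a lock whose expected cost at any fixed starting time is linear in the expected seniority. It remains open whether the randomized lock can be built from small registers, and whether it can tolerate clients that see its memory.

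## Appendix A: Gauge details

**Proof of Lemma 4.** Call a level-$g$ token *present* if it is outstanding or still has an entry. A claimant ensures that the old entry is removed before parking again, so a token has at most one entry.

We prove two statements together by induction on time: at most $2g$ level-$g$ tokens are present, and no parking attempt passes cell $2g$.

Let $L$ be the set of retired level-$g$ tokens that still have entries. Suppose $L$ is nonempty. Let $y$ be its most recently created member, created at time $s$. Since $y$ has been parked, its creator executed a complete $\mathsf{Sweep}(g)$ after $s$.

A member of $L$ retired before $s$ would have occupied the same cell ever since. By induction, this cell is among the first $2g$, so that sweep would have removed the entry. Thus all members of $L$ were outstanding just after $s$, and Lemma 3 gives $|L|\le g$. At most $g$ level-$g$ tokens are outstanding now. This proves the first statement.

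Define a present token's *position* as the index of its entry, or of the cell that its parking loop will try next. If neither exists, its position is zero. We claim that, for $1\le i\le2g+1$, at most $2g-i+1$ tokens have position at least $i$.

For $i=1$, this is the first statement. The number of tokens with position at least $i+1$ increases only when an attempt fails at cell $i$. At that moment, another token has position exactly $i$. The new number is therefore at most $(2g-i+1)-1$, proving the claim. Taking $i=2g+1$ gives the second statement. ∎

**Proof of Lemma 5.** A winner of level $h$ has *stage* $h$ from its first step until it finishes disposing of its own token. It then has stage $g$ during $\mathsf{Sweep}(g)$, for each $g<h$. After $\mathsf{Leave}$ it has no stage. We prove by induction on time that, for all $g\ge1$,
$$X\ge3g\quad\Longrightarrow\quad\text{at least }g\text{ winners have stage greater than }g. \tag{1}$$

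The *custodian* of an outstanding token is its latest successful claimant, or its creator if it has never been claimed. The token is *abandoned* if its custodian has returned through the line marked "abandon" and the bit from that round is still unclaimed.

If a token is not abandoned, its custodian has not finished disposing of it. The custodian's stage then equals the token's level. A winner is custodian of at most two such tokens: its own, and one obtained in its current sweep.

Suppose $X\ge3g$. By Lemma 3, at least $2g$ outstanding tokens have level greater than $g$. If none of these is abandoned, their custodians establish (1).

Otherwise, some token of level $k>g$ is abandoned. It was parked before an earlier read that returned $X\ge3k$. By induction, at least $k$ winners had stage greater than $k$ just before that read. None of them had begun $\mathsf{Sweep}(k)$.

An entry is removed only after its bit is set. The abandoned token's entry has therefore stayed in one of the first $2k$ cells since that read. None of the $k$ winners can have completed $\mathsf{Sweep}(k)$, because it would have claimed the bit. They all still have stage at least $k>g$, proving (1).

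A winner with a stage has an unfinished gauge thread, and its level is at least its stage. This gives the first claim of the lemma. Taking $g=\lfloor X/3\rfloor$ gives the second. ∎

## Appendix B: Crowd details

**A sampling bound.** Suppose some calls are *counted*, and each counted call $x$ is *marked* with conditional probability $q_x\ge q>0$. Assume that the execution before $x$ starts determines whether $x$ is counted and determines $q_x$. Assume that the coins of its first step then determine the mark.

Let $N$ be the number of counted calls. If $\sum_{x\text{ marked}}1/q_x\le W$ in every execution, then
$$\mathbb EN\le W,\qquad \Pr[N\ge2W+r]\le\exp(-qr/2). \tag{2}$$

To see this, let $M_x$ indicate the mark. The ratio $M_x/q_x$ has conditional mean one, which gives the first inequality.

For the second, use $1-\exp(-u)\ge u/2$ on $[0,1]$. The factor $\exp(q/2-qM_x/q_x)$ has conditional mean
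$$\exp(q/2)\bigl(1-q_x(1-\exp(-q/q_x))\bigr)\le\exp(q/2)(1-q/2)\le1 .$$
The product of these factors up to a given time is a supermartingale. By the bound $W$ and monotone convergence, $\mathbb E\exp(qN/2)\le\exp(qW)$. Markov's inequality completes the proof of (2).

**Proof of Lemma 7.** Put $m=2^z$ and $q=1/(2m^4)$. Write $h_x,\ell_x,J_x$ for the values of a call $x$. Whether $x$ is counted by $Y$ or $Y'$ is determined before its first step, by the schedule, $X$ and the clock.

*Young calls.* Mark a $z$-young call if it wins and $J_x\ge z-\ell_x$. Since $h_x\le2^{\ell_x}$ and $\ell_x\le z$,
$$q_x=\frac{2^{-(z-\ell_x)}}{2h_x^4}\ge q .$$
A marked call holds for at least $A(z)$ steps, so its token is outstanding after time $t$. By Lemma 3, there are at most $m$ such calls. Their total weight $\sum1/q_x$ is at most $2m^5$. The first part of (2) gives $\mathbb EY\le2m^5$.

*Subsequent calls.* Mark a call counted by $Y'$ if it wins, so that $q_x=1/(2h_x^4)\ge q$. Let $c_x$ be the clock when it starts. By Lemma 2, a marked call keeps its token while the clock is below $c_x+48h_x^5$. Associate with it the real interval
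$$I_x=\bigl(c_x+24h_x^5,\;c_x+48h_x^5\bigr).$$
All these intervals lie within $(c(t),\,c(t)+96m^5)$.

Fix a real number $\theta$, and let $S$ be any nonempty finite set of marked calls whose intervals contain $\theta$. Let $y$ be the member of $S$ that starts last. For every $x\in S$,
$$c_y<\theta<c_x+48h_x^5 .$$
Thus the other members of $S$ still hold their tokens when $y$ starts, and $h_y\ge|S|$. Also,
$$48h_x^5>\theta-c_x\ge\theta-c_y>24h_y^5,$$
so $h_x>h_y/2$. It follows that $\sum_{x\in S}1/h_x\le2$.

Integrating over $\theta$ gives $\sum24h_x^4\le192m^5$, where the sum ranges over all marked subsequent calls. Their total weight $\sum2h_x^4$ is therefore at most $16m^5$.

Apply (2) to both groups together, with $W=18m^5$ and $r=4m^5$. We obtain $\Pr[Y+Y'\ge40m^5]\le\exp(-m)$. ∎

## Appendix C: Lower-bound details

**Lockstep executions.** Give each of $3n$ processes an independent uniform input in $\{1,\ldots,M\}$, and put $r=\log_2(n/4)$. In a *lockstep execution*, $n$ of these processes each append their input. Every unfinished participant takes one step per round, in any order.

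Fix all coins. We claim that, if $M$ is sufficiently large in terms of $n$, the following holds for at least half the input vectors: in every lockstep execution, at most $n/4$ calls finish within $r$ rounds.

The *pattern* of the first $r$ rounds records the order of the steps. For each register access, it also records the latest earlier write or successful CAS on that register, if there is one. For each access to an FAI counter, it records the number of earlier increments of that counter. The number of patterns is bounded by a function of $n$.

Given the pattern, a process's state after $j$ rounds is determined by a fixed set of at most $2^j$ inputs, including its own. This follows by induction. Its next response is determined by the pattern, its own state, and the state of at most one writer just before that writer's step. That step belongs to the current round or an earlier one.

Suppose more than $n/4$ calls finish. The last of them in linearization order returns the inputs of at least $2^r$ other calls. One of these inputs lies outside its determining set.

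Fix the pattern, the returning process, and this outside process. The determining inputs fix a response of at most $n$ values. This response contains the outside input with probability at most $n/M$. A union bound proves the claim.

**Proof of Theorem 4(a).** Schedule $n$ fixed processes in round-robin order. With probability at least $1/2$, at least $3n/4$ calls take more than $r$ steps. By averaging, for some fixed inputs, some fixed call has expected cost at least $3r/8$. It has fewer than $n$ seniors. ∎

**Proof of Theorem 4(b).** Classify the first steps of the $3n$ processes into three kinds:

1. reads, and CAS steps that would leave the initial memory unchanged;
2. writes;
3. CAS steps that would change the initial memory.

Choose $n$ processes of one kind, and group them by the register they access first. Run a lockstep execution whose first round proceeds group by group. Call a participant *eligible* unless it is the last in a group of two or more writers. At least $n/2$ participants are eligible.

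For any eligible $p$, we can reorder the first round so that $p$ is first or second. Move its group to the front. For the first two kinds, put $p$ first in that group. For the third kind, keep the group's first process in place, and put $p$ next if it is not that process.

This reordering preserves all step responses and the memory at the end of the round. In the first kind, memory never changes. In the second, each register has the same last writer. In the third, the same CAS succeeds in each group, and the others return its value. Later rounds are therefore unchanged.

By the claim, with probability at least $1/2$, at least $n/4$ eligible calls take more than $r$ steps. Hence some fixed process $p$ is both eligible and slow with probability at least $1/24$, and the inputs can be fixed by averaging.

The scheduler uses the reordered execution if $p$ is eligible, and runs $p$ alone otherwise. The call of $p$ always has at most one senior, and its expected cost is at least $r/24$. ∎

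## Appendix D: Deterministic constructions

In both algorithms, a call's first step takes a ticket $k\ge1$ by FAI.

**Proof of Theorem 5(a).** Use the trees and root refresh of GaugeObj, but give tree $e$ exactly $2^e$ leaves. Store in $\mathit{Root}$ the sequence of tickets applied so far.

For each $e$, this sequence defines a bijection between the $2^e$ smallest unapplied positive integers and the leaves of tree $e$. Initially, integer $i$ owns leaf $i$. When an owner is applied, the integer entering the set inherits its leaf.

A call reads $\mathit{Root}$ and finds the least $e$ for which its ticket owns a leaf. It writes its announcement there, propagates it, and reads its response. Every smaller unapplied ticket belongs to a senior. Hence $2^e\le2(\beta+1)$, and the call takes $O(\log(\beta+2))$ steps.

A ticket is applied only after its write, and it owns its leaf until it is applied. No announcement is therefore overwritten before being applied. The proof of Lemma 1 shows that the call is applied by the end of its propagation. Linearizability follows as in Theorem 1. ∎

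**Proof of Theorem 5(b).** Calls jointly execute a sequential *server*. Only the server writes its memory, although calls may read it.

*Driving the server.* A control register holds an instruction number $n$, the server's constantly many local variables, and the write prescribed by instruction $n$, if any. Each server cell is tagged with the number of the instruction that last wrote it.

The procedure $\mathsf{Drive}$ reads the control register. If a write is prescribed, it reads that cell and, if the tag is below $n$, attempts the write by CAS. It then performs the next instruction if that instruction is a read or a thunk run. Finally, it attempts to advance the control register by CAS.

Each write takes effect before the control register advances again. Tags increase, so delayed writes fail. A delayed thunk run concerns a thunk that is already done. A successful advance uses a read made while the old control value was current.

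The server therefore executes sequentially, which gives lock safety. It advances during every $\mathsf{Drive}$, and each $\mathsf{Drive}$ costs $O(T+1)$ steps.

*The server's data.* The server keeps the unserved tickets in an increasing doubly linked list. Initially this list contains all positive integers, with blank links denoting neighboring integers. A removed node retains its links.

To *serve* ticket $k$, the server checks that $k$ is unserved and that $\mathit{Ann}[k]$ holds a descriptor. If so, it runs the thunk, unlinks $k$, and marks $k$ served.

Each class $j\ge0$ has an initially empty array $Q_j$, an index $\mathit{head}_j$, and a list cursor. A bit mask records some of the classes with a filled head cell. Classes are logarithmic in tickets, so the mask is about the size of a counter.

*The server's program.* In round $n$, let $i$ be the number of trailing zeros in the binary expansion of $n$. The server adds $i$ to the mask if $Q_i[\mathit{head}_i]$ is filled. If the mask is nonempty, it then gives a *turn* to the least class $j$ in the mask:

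1. Serve $Q_j[\mathit{head}_j]$ and increment $\mathit{head}_j$.
2. Move the cursor of class $j$ along one link and serve the ticket reached. Once every $2^j$ turns, starting with the first, move it to the first list node instead.
3. Remove $j$ from the mask if its new head cell is empty.

A round has $O(1)$ instructions.

*A call.* After taking ticket $k$, a call writes its descriptor to $\mathit{Ann}[k]$. It walks from the front of the list until it reaches a ticket at least $k$. If it visited $w$ nodes, its class is $j=\lceil\log_2w\rceil$.

It reads $a=\mathit{head}_j$ and tries to CAS its ticket into $Q_j[a],\ldots,Q_j[a+2^{j+2}]$, stopping at its first success. Whether or not it succeeds, it then calls $\mathsf{Drive}$ until $k$ is marked served.

*Analysis.* If a node is listed at time $s$, its forward link thereafter points to a node that was its list successor at some time no earlier than $s$. A walk beginning at $s$ consequently visits only tickets listed at $s$, in increasing order. It skips no ticket that remains listed. This has three consequences.

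- We have $w\le\beta+1$, since each smaller listed ticket belongs to a senior.
- After the walk of a class-$j$ call, every listed ticket up to its own is among the first $2^j$.
- An announced ticket among the first $2^i$ is served within $2^{i+1}+1$ turns of class $i$. These turns include a complete pass of the cursor.

Let $s$ be the time at which our call finishes its insertion attempts. From $s$ until $k$ is served, the head cell of $Q_j$ is filled. If the call succeeded, this holds because filled cells form a prefix and the head cannot pass $k$ without serving it. If it failed, all the cells it tried are filled, and the cursor serves $k$ before the head passes them.

Class $j$ is polled every $2^{j+1}$ rounds. After $O(2^j)$ rounds it therefore stays in the mask until $k$ is served. Each remaining round gives a turn to a class $i\le j$. Class $j$ itself receives $O(2^j)$ turns.

Consider a class $i<j$. Once one of its turns consumes a queue entry larger than $k$, ticket $k$ is among the first $2^i$ listed tickets. Only $O(2^i)$ further turns of class $i$ can precede its service.

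Before that, each turn consumes a smaller ticket. Such an entry was either waiting at time $s$ or inserted later by a senior. At most $2^{i+2}+1$ entries were waiting in $Q_i$ at $s$, and each call inserts at most one entry overall.

Summing over $i\le j$, ticket $k$ is served within $O(2^j+\beta)=O(\beta+1)$ rounds after $s$. The call takes $O((\beta+1)(T+1))$ steps in total. ∎

## References

[1] T. Che. Wait-free locks should not fear later arrivals. arXiv:2607.16571, 2026.

[2] V. Hadzilacos, M. Thiessen, and S. Toueg. Generalized compare-and-swap and space-efficient universal constructions for the infinite-arrival model. arXiv:2605.19237, 2026.

[3] N. Ben-David and G. E. Blelloch. Fast and fair randomized wait-free locks. PODC, 2022.

[4] N. Ben-David, G. E. Blelloch, and Y. Wei. Lock-free locks revisited. PPoPP, 2022.

[5] Y. Afek, D. Dauber, and D. Touitou. Wait-free made fast. STOC, 1995.

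[6] P. Jayanti. f-arrays: implementation and applications. PODC, 2002.

[7] R. Morris. Counting large numbers of events in small registers. Communications of the ACM, 1978.

[8] D. Dice, Y. Lev, and M. Moir. Scalable statistics counters. SPAA, 2013.

[9] D. Alistarh and J. Aspnes. Sub-logarithmic test-and-set against a weak adversary. DISC, 2011.

[10] M. Moir and J. H. Anderson. Wait-free algorithms for fast, long-lived renaming. Science of Computer Programming, 1995.

[11] G. Barnes. A method for implementing lock-free shared-data structures. SPAA, 1993.

[12] P. Jayanti. A time complexity lower bound for randomized implementations of some shared objects. PODC, 1998.

[13] F. Meyer auf der Heide and A. Wigderson. The complexity of parallel sorting. SIAM Journal on Computing, 1987.

[14] P. Fatourou and N. D. Kallimanis. The RedBlue adaptive universal constructions. DISC, 2009.

[15] P. Fatourou and N. D. Kallimanis. A highly-efficient wait-free universal construction. SPAA, 2011.

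[16] J. Aspnes, H. Attiya, and K. Censor-Hillel. Polylogarithmic concurrent data structures from monotone circuits. Journal of the ACM, 2012.
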